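\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Sweep Bound for\\
Blockwise Adaptive Cubic Regularization via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockwise cubic regularization updates $B$ blocks of variables in turn
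and never uses the curvature between them. Podorozhny showed that it
reaches an $\eps$-stationary point in $\mathcal O(\sqrt B\,\eps^{-3/2})$
sweeps when $\eps$ lies above a floor set by that curvature. This paper
gives a shorter proof. We follow the part of the gradient that belongs to
the blocks already visited. It is zero when a sweep begins, it is the
whole gradient when the sweep ends, and one Taylor expansion bounds its
change at each step. The gradient bound follows by telescoping, and the
curvature bound by evaluating each block model at two opposite points.
The original constants are recovered exactly, and a term of order
$\sqrt B$ inside them turns out to be optional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Newton's method with cubic regularization finds a point with
$\norm{\nabla f}\le\eps$ in $\mathcal O(\eps^{-3/2})$ iterations when the
Hessian is Lipschitz \citep{nesterov2006,cartis2011a,cartis2011b}. The
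ARC-block method of \citet{podorozhny2026} takes the cubic step on one
block at a time. Its main guarantee, Theorem~B.10 of that paper, retains
the exponent $3/2$ above a coupling floor and also bounds the smallest
Hessian eigenvalue. We simplify the proof of that theorem.

\par\noindent\textbf{Block methods and related work.}
For cyclic block cubic steps, \citet{amaral2022} prove an
$\mathcal O(\eps^{-3})$ bound without a floor. \citet{cristofari2024}
obtains $\mathcal O(\eps^{-2})$ with greedy selection. The difficulty in a
cyclic method is that the block gradients are controlled at different
points. The usual remedy moves each one to a common point and adds the
squared errors \citep{beck2013,cai2022}. For quadratics the errors are the
block rows of a triangular part of the Hessian applied to the step, as
\citet{sun2015} make explicit.

\par\noindent\textbf{The existing proof.}
The only earlier proof of the theorem that we know is Podorozhny's, and it
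follows this pattern. One lemma bounds each block gradient just after its
own step. A second bounds the subsequent drift by integrating the
off-block Hessian over the remaining displacement. That needs the
off-block Hessian to be Lipschitz, which is deduced from a contraction
property of block-diagonal extraction, proved with random signs. The $B$
estimates are then squared and summed. The decrease and curvature
estimates use the semidefinite optimality condition of the cubic
subproblem, transferred to Krylov steps by the Lanczos reduction.

\par\noindent\textbf{Approach.}
We charge each error to the step that causes it. Let $z_b$ be the gradient
after the $b$th step of a sweep, restricted to the first $b$ blocks, and
let $r_b$ be the length of that step. Then
\[
  z_0=0,\qquad z_B=\nabla f(x_{k+1}),\qquad
  \norm{z_b-z_{b-1}}\le\delta r_b+Cr_b^2,
\]
where $\delta$ bounds the off-block Hessian. For a quadratic this amounts
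to reading the triangular matrix above by columns. Summing gradient
increments over the inner steps of a cycle is a familiar device
\citep[e.g.,][]{mazumder2023}. Letting the projection grow with the sweep
is what allows a single expansion to treat the new block and all earlier
blocks together.

The other ingredients are classical, and we include their proofs. The
decrease computation and the counting argument are due to
\citet{nesterov2006}. The treatment of the Krylov residual is that of
\citet{cartis2011b}, in the form used by \citet{podorozhny2026}. Testing
the model along a direction of negative curvature is the eigenpoint idea
of trust region theory \citep{conn2000}, applied to cubic models by,
among others, \citet{xu2020}.

\subsection{Contributions}

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item \textbf{One gradient estimate.} Lemma~\ref{lem:telescope} replaces
  the two-stage gradient argument. The contraction property, the integral
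  of the off-block Hessian, and the sum of squared errors are no longer
  needed.
\item \textbf{No subproblem theory.} The proof of Theorem~\ref{thm:main}
  looks at the cubic model only along lines. It uses no secular equation,
  semidefinite optimality condition, or Lanczos relation.
\item \textbf{A stronger statement.} The original constant
  $C_1=\bar C+\sqrt B L_H$ may be replaced by any $C\ge\bar C+L_H/2$
  (Section~\ref{sec:main}).
\end{itemize}

\section{Background}
\label{sec:background}

We describe the objective and the iteration under the hypotheses of the
original theorem.

\subsection{Problem setting}

Write $\R^n=V_1\oplus\dots\oplus V_B$ for the coordinate blocks, numbered
in the order of their visits, and let $P_b$ be the orthogonal projection
onto $V_b$. Norms are Euclidean or spectral. The off-block Hessian of
$f:\R^n\to\R$ is
\[
  \Eb(x)=\nabla^2f(x)-\sum_{b=1}^B P_b\nabla^2f(x)P_b .
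\]

\begin{assumption}[Objective]
\label{ass:f}
The Hessian of $f$ is $L_H$-Lipschitz, and
$0<\Delta:=f(x_0)-\inf f<\infty$. On the set $\{f\le f(x_0)\}$ we have
$\norm{\Eb}\le\delta$ and, if Krylov steps are used,
$\norm{P_b\nabla^2f\,P_b}\le\kappa_H$ for all $b$.
\end{assumption}

The excluded case $\Delta=0$ is that of a start at a global minimizer. Let
$L_{H,b}\le L_H$ be a Hessian Lipschitz constant for the restrictions of
$f$ to the translates of $V_b$. Taylor's theorem gives
\citep[Lemma~1]{nesterov2006}
\begin{gather}
  \norm{\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s}\le\tfrac{L_H}{2}\norm{s}^2,
  \label{eq:taylor1}\\
  f(x+s)\le f(x)+\inner{\nabla f(x)}{s}+\tfrac12\inner{\nabla^2f(x)s}{s}
  +\tfrac{L_{H,b}}{6}\norm{s}^3\qquad(s\in V_b).
  \label{eq:taylor0}
\end{gather}

\subsection{The ARC-block sweep}
\label{sec:sweep}

Sweep $k$ starts at $y_0=x_k$, sets $y_b=y_{b-1}+s_b$ with $s_b\in V_b$
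for $b=1,\dots,B$, and returns $x_{k+1}=y_B$. Put $r_b=\norm{s_b}$,
$g_b=P_b\nabla f(y_{b-1})$, and $\Hb_b=P_b\nabla^2f(y_{b-1})P_b$, viewed
as an operator on $V_b$. The block model is
\[
  m_b(s)=\inner{g_b}{s}+\tfrac12\inner{\Hb_bs}{s}+\tfrac{M_b}{6}\norm{s}^3,
  \qquad s\in V_b .
\]
A step is \emph{exact} if it minimizes $m_b$ over $V_b$. A \emph{Krylov}
step minimizes $m_b$ over a subspace
$\operatorname{span}\{g_b,\Hb_bg_b,\dots,\Hb_b^{L-1}g_b\}$. Fix
$\eta_1\in(0,1]$, $\gamma>1$, and $0<M_{\min}\le M_{\max}$. There are
three kinds of visit.

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item \emph{Skip.} If $g_b=0$, the method may set $s_b=0$.
\item \emph{Phase A.} The step minimizes the model over $V_b$, with
  $M_b=6p_bL_H$ and with $\Hb_b$ replaced by a cached copy that is at most
  $p_b\ge1$ sweeps old.
\item \emph{Phase B.} An exact or Krylov trial is computed with
  $M_b\in[M_{\min},M_{\max}]$, where $M_{\max}\ge L_{H,b}$. It is accepted
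  if it passes the ratio test
  \begin{equation}
    f(y_{b-1})-f(y_{b-1}+s_b)\ge-\eta_1m_b(s_b).
  \label{eq:ratio}
  \end{equation}
  Otherwise $M_b$ becomes $\min(\gamma M_b,M_{\max})$ and a new trial is
  made.
\end{itemize}

As in the original analysis, all gradients are fresh, the number of
retries is unrestricted, and the floating point tolerance in
\eqref{eq:ratio} is zero. The remaining hypotheses are the residual test
of \citet{cartis2011b} and Podorozhny's lazy step hypothesis.

\begin{assumption}[Steps]
\label{ass:steps}
There are constants $\kappa_\theta\in(0,1)$ and $c\ge0$ with the following
properties. Every accepted Krylov step satisfies
\begin{equation}
  \norm{\nabla m_b(s_b)}\le\kappa_\theta\min(1,r_b)\norm{g_b}.
\label{eq:tc}
\end{equation}
Every Phase~A step satisfies
\begin{equation}
  M_b\ge\eta_1M_{\min},\qquad
  f(y_{b-1})-f(y_b)\ge\tfrac{M_b}{12}r_b^3,\qquad
  \norm{P_b\nabla f(y_b)}\le c\,r_b^2 .
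\label{eq:lazy}
\end{equation}
The constant $c$ is taken large enough that, at accepted Phase~B steps,
\begin{equation}
  c\ge\tfrac{M_b}{2}\quad\text{(exact)},\qquad
  c\ge\tfrac{M_b}{2}+\tfrac{\kappa_\theta}{1-\kappa_\theta}
  \bigl(\kappa_H+\tfrac{M_b}{2}\bigr)\quad\text{(Krylov)}.
\label{eq:c}
\end{equation}
\end{assumption}

\section{The Block Step and the Sweep Bound}
\label{sec:theory}

This section states the results. Appendix~\ref{app:proofs} proves them.

\subsection{Progress in one sweep}

Lemma~\ref{lem:visit} shows that each visit lowers $f$ by at least
$\eta_1M_{\min}r_b^3/12$. Lemma~\ref{lem:telescope} is the telescoping
bound $\norm{\nabla f(x_{k+1})}\le\sum_b(\delta r_b+Cr_b^2)$. Since $f$ is
bounded below, some sweep has steps whose cubic mean is at most a small
number $\rho$. The gradient after it is at most $B(\delta\rho+C\rho^2)$.
The coupling floor is exactly the condition $\delta\le C\rho$, under which
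the second term dominates.

\subsection{Global complexity}
\label{sec:main}

Call a visit \emph{second-order} if its step is exact or it passes the
negative curvature check $\lambda_{\min}(\Hb_b)\ge-M_br_b/2$.

\begin{theorem}[Sweep complexity]
\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:steps} hold, and let $C,\eps>0$
satisfy
\[
  C\ge c+\tfrac{L_H}{2},\qquad \eps\ge\frac{2B\delta^2}{C}.
\]
Then every sweep terminates, and $\norm{\nabla f(x_{k+1})}\le\eps$ for some
\[
  k<K=\left\lceil\frac{12\sqrt B\,(2C)^{3/2}\,\Delta}
  {\eta_1M_{\min}\,\eps^{3/2}}\right\rceil .
\]
If all visits are second-order and have $M_b\le M_{\max}$, the same
iterate satisfies
\begin{equation}
  \lambda_{\min}\bigl(\nabla^2f(x_{k+1})\bigr)\ge
  -\Bigl(\frac{M_{\max}}{2}+L_H\Bigr)\sqrt{\frac{\eps}{2C}}-\delta .
\label{eq:curv}
\end{equation}
\end{theorem}

In \citet{podorozhny2026}, $\bar C$ bounds the gradient constant in
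\eqref{eq:lazy}, and it bounds the right sides of \eqref{eq:c} increased
by $L_{H,b}/2$. We may therefore take $c=\bar C$ and
$C=C_1=\bar C+\sqrt B L_H$. This gives Theorem~B.10 there, with the same
floor, sweep count, and curvature threshold. The curvature condition has
to cover skipped blocks too, as it implicitly does in the original proof
(Remark~\ref{rem:scope}).

\section{Conclusion and Limitations}

The sweep bound follows from a cubic decrease at each visit and a
telescoping sum over the visited blocks. Like the original theorem, ours
assumes \eqref{eq:lazy} for Phase~A and \eqref{eq:tc} for Krylov steps.
Neither assumption is needed when every block takes exact Phase~B steps.
We make no claim that the floor or the factor $\sqrt B$ is optimal.

\section*{Reproducibility Statement}

Appendix~\ref{app:proofs} is the entire proof of Theorem~\ref{thm:main}.
Its only outside inputs are the Taylor bounds
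\eqref{eq:taylor1}--\eqref{eq:taylor0} and the power mean inequality. It
does not depend on Appendix~\ref{app:remarks}. No proof in this paper has
been machine checked.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

The hypotheses of Theorem~\ref{thm:main} are in force, and
$a=\eta_1M_{\min}/12$.

\begin{lemma}[One visit]
\label{lem:visit}
Every visit terminates and satisfies $f(y_{b-1})-f(y_b)\ge ar_b^3$. A skip
or a Phase~B visit also satisfies $\norm{g_b+\Hb_bs_b}\le c\,r_b^2$.
\end{lemma}

\begin{proof}
Skips are trivial and Phase~A is covered by \eqref{eq:lazy}. Let $s$ be a
Phase~B trial of length $r$, and drop the index $b$. The function
$t\mapsto m(ts)$ on $\R$ is minimal at $t=1$. Comparison with $t=-1$ gives
$\inner{g}{s}\le0$, and differentiation gives
$\inner{g}{s}+\inner{\Hb s}{s}+\frac M2r^3=0$. Hence
\[
  m(s)=\tfrac12\inner{g}{s}-\tfrac{M}{12}r^3\le-\tfrac{M}{12}r^3 .
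\]
By \eqref{eq:taylor0} the trial passes \eqref{eq:ratio} once
$M\ge L_{H,b}$, so the retries end, and \eqref{eq:ratio} gives the
decrease. In particular all points $y_b$ lie in $\{f\le f(x_0)\}$.

For the accepted step put $w=\nabla m(s)=g+\Hb s+\frac M2rs$. An exact
step has $w=0$. For a Krylov step, \eqref{eq:tc} gives
\[
  \norm{w}\le\kappa_\theta\min(1,r)
  \bigl(\norm{w}+\kappa_Hr+\tfrac M2r^2\bigr)
  \le\kappa_\theta\norm{w}+\kappa_\theta\bigl(\kappa_H+\tfrac M2\bigr)r^2 .
\]
In both cases $\norm{g+\Hb s}\le\norm{w}+\frac M2r^2\le c\,r^2$ by
\eqref{eq:c}.
\end{proof}

\begin{lemma}[Telescoping]
\label{lem:telescope}
Every sweep satisfies
$\norm{\nabla f(x_{k+1})}\le\sum_{b=1}^B(\delta r_b+Cr_b^2)$.
\end{lemma}

\begin{proof}
Let $Q_b=P_1+\dots+P_b$ and $z_b=Q_b\nabla f(y_b)$, so that $z_0=0$ and
$z_B=\nabla f(x_{k+1})$. Since $s_b\in V_b$, we have
$\nabla^2f(y_{b-1})s_b=\Hb_bs_b+\Eb(y_{b-1})s_b$. Thus \eqref{eq:taylor1}
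gives
\[
  \nabla f(y_b)=\nabla f(y_{b-1})+\Hb_bs_b+e_b,\qquad
  \norm{e_b}\le\delta r_b+\tfrac{L_H}{2}r_b^2 .
\]
Applying $Q_b$ and $Q_{b-1}$ to this equation gives, respectively,
\[
  z_b-z_{b-1}=(g_b+\Hb_bs_b)+Q_be_b
  \qquad\text{and}\qquad
  z_b-z_{b-1}=P_b\nabla f(y_b)+Q_{b-1}e_b .
\]
Use the second form and \eqref{eq:lazy} in Phase~A, and the first form and
Lemma~\ref{lem:visit} otherwise. Either way
$\norm{z_b-z_{b-1}}\le c\,r_b^2+\norm{e_b}\le\delta r_b+Cr_b^2$. Sum over
$b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $R=\sqrt{\eps/(2C)}$, $\rho=R/\sqrt B$, and $D=aB\rho^3$. The floor on
$\eps$ says that $\delta\le C\rho$, and $K=\lceil\Delta/D\rceil$. The first
$K$ sweeps lower $f$ by at most $\Delta$ in total, so some $k<K$ has
\begin{equation}
  f(x_k)-f(x_{k+1})\le D .
\label{eq:small}
\end{equation}
Fix any such sweep.

\emph{Gradient.} By Lemma~\ref{lem:visit}, the mean of the $r_b^3$ is at
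most $\rho^3$. The power mean inequality gives $\sum_br_b\le B\rho$ and
$\sum_br_b^2\le B\rho^2=R^2$. By Lemma~\ref{lem:telescope},
\begin{equation}
  \norm{\nabla f(x_{k+1})}\le B(\delta\rho+C\rho^2)\le2CR^2=\eps .
\label{eq:grad}
\end{equation}

\emph{Curvature.} We claim that $\lambda_{\min}(\Hb_b)\ge-M_{\max}R/2$ at
each second-order visit. If the check is passed, this follows from
$r_b\le R$. An exact step satisfies \eqref{eq:ratio}: by acceptance in
Phase~B, by \eqref{eq:taylor0} and $M_b\ge L_H$ in Phase~A, and trivially
at a skip. Hence $m_b(s_b)\ge-D/\eta_1\ge-M_{\max}R^3/12$. For every unit
vector $u\in V_b$,
\[
  \tfrac{R^2}{2}\inner{\Hb_bu}{u}+\tfrac{M_b}{6}R^3
  =\frac{m_b(Ru)+m_b(-Ru)}{2}\ge m_b(s_b)\ge-\tfrac{M_{\max}}{12}R^3,
\]
which proves the claim. The steps of a sweep are orthogonal, so
$\norm{x_{k+1}-y_{b-1}}\le R$. Each diagonal block of $\nabla^2f(x_{k+1})$
therefore has eigenvalues at least $-(M_{\max}/2+L_H)R$. Adding
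$\Eb(x_{k+1})$, of norm at most $\delta$, gives \eqref{eq:curv}.
\end{proof}

\section{Deferred Remarks}
\label{app:remarks}

\begin{remark}[The choice of $C$]
For fixed $\bar C$ and $L_H>0$, the choice $C=C_1$ makes $K$ of order
$B^{5/4}\eps^{-3/2}$. The choice $C=c+L_H/2$ gives order
$\sqrt B\,\eps^{-3/2}$ with no further dependence on $B$, above a higher
floor. For any $\eps>0$ one can take
$C=\max\{c+L_H/2,\,2B\delta^2/\eps\}$. This gives
$K=\mathcal O(1+\sqrt B\,\eps^{-3/2}+B^2\delta^3\eps^{-3})$ without a
floor. The exponent $3$ agrees with \citet{amaral2022}.
\end{remark}

\begin{remark}[The full space method]
Take $B=1$, $\delta=0$, $\eta_1=1$, exact Phase~B steps with a fixed
$M\ge L_H$, and $C=(L_H+M)/2$. Every trial is accepted, and the middle
term of \eqref{eq:grad} equals $\eps/2$. Replacing $\eps$ by $2\eps$
recovers the rate of \citet{nesterov2006}, with exactly the constants of
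Theorem~3.1 and Corollary~A.9 in \citet{podorozhny2026}.
\end{remark}

\begin{remark}[Scope of the curvature clause]
\label{rem:scope}
The original statement places its curvature condition on accepted steps,
but its proof uses $\lambda_{\min}(\Hb_b)\ge-M_br_b/2$ at every block. For
skips this extension is necessary. Let $f(x)=\frac12\cos^2x$, $B=1$, and
$x_0=0$. If every visit is skipped, then $f''(x_k)=-1$ for all $k$, and
\eqref{eq:curv} fails for small $\eps$.

The same inequality need not hold for a Phase~A step computed from an
outdated Hessian, since such a step need not be exact for the current
model. The next proposition covers these steps as well. It applies to the
value $\eta_1=0.1$ that ARC-block uses.
\end{remark}

\begin{proposition}[Cached Hessians]
Suppose that $\eta_1\le8/27$ and that $M_{\min}\le M_b\le M_{\max}$ at all
visits. Then Theorem~\ref{thm:main} holds without requiring Phase~A steps
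to be second-order.
\end{proposition}

\begin{proof}
Keep the notation of the preceding proof. Let $k$ be the first index with
$f(x_0)-f(x_{k+1})\le(k+1)D$, so that $k<K$. By minimality,
\[
  f(x_j)-f(x_{k+1})\le(k+1-j)D\qquad(0\le j\le k).
\]
The case $j=k$ is \eqref{eq:small}, so only the diagonal blocks updated in
Phase~A remain to be bounded. Put $N=k+1-j$. The $NB$ step lengths in
sweeps $j,\dots,k$ have cubic mean at most $\rho$, so
$\sum_{i=j}^k\norm{x_{i+1}-x_i}^2\le NR^2$. By Cauchy--Schwarz, every
point of sweep $j$ is within $NR$ of $x_{k+1}$. In particular, the cached
matrix $A$ of block $b$ was computed within distance $(p_b+1)R$ of
$x_{k+1}$.

From \eqref{eq:lazy} and \eqref{eq:small} we get $r_b^3\le\eta_1R^3$, so
$r_b\le2R/3$. Any global minimizer $s$ of
$\inner{g}{s}+\frac12\inner{As}{s}+\frac M6\norm{s}^3$ satisfies
$\lambda_{\min}(A)\ge-M\norm{s}/2$ \citep[Proposition~1]{nesterov2006}.
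Since $p_bL_H=M_b/6$, the $b$th diagonal block of $\nabla^2f(x_{k+1})$ has
eigenvalues at least
\[
  -\tfrac{M_b}{3}R-(p_b+1)L_HR=-\bigl(\tfrac{M_b}{2}+L_H\bigr)R .
\]
This is the bound needed for \eqref{eq:curv}.
\end{proof}

\end{document}
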